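# Heavy Tails Reverse the Sign of the Generalization Gap of Stochastic Gradient Descent on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) develops heavy tails at large step-sizes. Their effect on generalization has mostly been studied in proxy models, where the tails are injected as external noise and a "threshold of heavy-tailedness" appears in the stability bounds. We study multi-pass SGD itself on least squares and determine its expected generalization gap to leading order, uniformly in the number of iterations. (i) For a loss of growth order $p$ below the tail index $\alpha$, the gap is asymptotic to $G/n$ with an explicit $G$. (ii) For the squared loss, single-example updates and *every* non-degenerate data distribution with finite moments, $G$ is positive when the tails are light and tends to $-\infty$ at the rate $(\alpha-2)^{-2}$ as $\alpha\downarrow2$. Heavy-tailed SGD thus does worse, on average, on its own training set than on fresh data. The reversal extends to the surrogate losses $|r|^p$ with $p<2$ close to $2$, and to all $p\in[1,2]$ for rotation-invariant inputs. (iii) For Gaussian inputs with any covariance and any batch size, we compute $G$ in closed form and show that it decreases strictly as the tails get heavier. The absolute gap is then V-shaped in $\alpha$, and the threshold of heavy-tailedness is the point where the gap changes sign.

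## 1 Introduction

A learning algorithm sees a sample $S=(z_1,\dots,z_n)$, drawn independently from an unknown distribution $P$, and is judged on fresh data. Its *generalization gap* is the population risk minus the empirical risk. In linear regression, with $z=(x,y)\in\mathbb R^d\times\mathbb R$ and a loss $\ell$, these risks are

$$F(\theta)=\mathbb E\,\ell(x^\top\theta-y),\qquad \hat F(\theta,S)=\frac1n\sum_{i=1}^n\ell(x_i^\top\theta-y_i).$$

We consider multi-pass SGD on the squared loss, with step-size $\eta$, batch size $b$ and a fixed initial point:

$$\theta_t=\theta_{t-1}-\frac\eta b\sum_{j=1}^b x_{I_{t,j}}\big(x_{I_{t,j}}^\top\theta_{t-1}-y_{I_{t,j}}\big).\tag{1}$$

The indices $I_{t,j}$ are independent and uniform on $\{1,\dots,n\}$.

The noise in (1) is multiplicative. It creates power-law tails even from Gaussian data, with a tail index $\alpha$ that falls as $\eta$ grows [1–4]. Experiments relate $\alpha$ to generalization, and the relation is not always monotone [5].

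Raj, Barsbey, Gürbüzbalaban, Zhu and Şimşekli [6] gave a theoretical account of this behavior. They replaced (1) by an Ornstein–Uhlenbeck process driven by $\alpha$-stable noise and bounded its stability for the surrogate loss $|r|^p$, $p<\alpha$. For data of large enough variance, their bound improves as the tails get heavier, up to a threshold, and then blows up like $(\alpha-p)^{-1}$. This approach has since been extended to general losses and to momentum [7, 8].

In these models $\alpha$ is a free parameter, and the noise is independent of the sample. In (1), the examples that create the tails are the same ones on which the empirical risk is measured. Stability results for SGD itself give upper bounds under contraction conditions [9–11]. For instance, the least squares bound of [10] requires the update matrix to have expected norm below one, which is impossible if $b<d$. Such bounds cannot tell whether the threshold of [6] exists for SGD.

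They also leave the sign of the gap open. The gap is non-negative for empirical risk minimization, and Gomez-Uribe [12] asked whether it is positive on average for the steady state of SGD. Negative gaps are known for *one-pass* SGD on specially constructed high-dimensional problems [13, 14].

In this study we answer both questions for (1). Our contributions are as follows.

- We show that the expected gap is $G/n+O(n^{-2}\log^4n)$ at all times after a logarithmic burn-in (Theorem 3). The only condition on the step-size is $\alpha>p$, so the infinite-variance regime is included.
- We prove that for $b=1$ and the squared loss, $G$ changes sign as the tails get heavier, for every non-degenerate data distribution with finite moments (Theorem 5). The reason is a sum-of-squares identity that holds at $\alpha=2$.
- We extend the reversal to surrogate and clipped losses with $\alpha<2$, and to all batch sizes for inputs with independent components. The gap blows up like $-(\alpha-p)^{-2}/n$, so both its sign and its order differ from those of the proxy.
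- For Gaussian inputs, we prove that $G$ is strictly monotone in $\alpha$ and that the threshold is unique (Theorem 7).

The dimension is fixed and $n$ is large throughout; the regime $d\asymp n$ is studied in [15, 16]. The proofs are in the Appendix.

## 2 Notation and Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We set

$$\Sigma=\mathbb E\,xx^\top,\quad \theta_\star=\Sigma^{-1}\mathbb E\,xy,\quad \varepsilon=y-x^\top\theta_\star,\quad \gamma=\eta/b,\quad\delta=\eta-\gamma.$$

Thus $\mathbb E\,\varepsilon x=0$. The linear model need not be well specified.

**Assumptions.** The following are in force throughout.

- **(A1)** $P$ has finite moments of all orders, and $\Sigma\succ0$.
- **(A2)** $\mathbb P(\varepsilon x\ne0)>0$. For the loss $|r|$ we also assume $\mathbb P(\varepsilon=0)=0$.
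- **(A3)** No subspace $\{0\}\ne W\ne\mathbb R^d$ satisfies $\mathbb P(x\in W\cup W^\perp)=1$, and $|x|$ takes at least two non-zero values on the support of $x$.

The first part of (A3) says that the problem does not split into orthogonal subproblems. The second excludes inputs of constant length, for which single-example SGD has no heavy-tailed phase. Every distribution with a density and finite moments satisfies all three.

**The tail index.** In the variable $w=\theta-\theta_\star$, recursion (1) reads

$$w_t=A_tw_{t-1}+B_t,\qquad A_t=I-\gamma\sum_jx_{t,j}x_{t,j}^\top,\qquad B_t=\gamma\sum_j\varepsilon_{t,j}x_{t,j},\tag{2}$$

where the sums run over the $t$-th batch. The *online* recursion is (2) fed with independent examples from $P$. For it, let $(A,B)$ denote a generic step, and define

$$\Pi_t=A_t\cdots A_1,\qquad k_\eta(s)=\lim_t(\mathbb E\|\Pi_t\|^s)^{1/t}=\inf_t(\mathbb E\|\Pi_t\|^s)^{1/t}.$$

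The function $k_\eta$ is log-convex, and $\{s>0:k_\eta(s)<1\}$ is an open interval $(0,\alpha(\eta))$. This defines the tail index $\alpha(\eta)\in[0,\infty]$. If $\alpha>0$, the stationary law $\pi$ is the law of

$$w=\sum_{t\ge1}\Pi_{t-1}^\top B_t.\tag{3}$$

Under further regularity conditions $\pi(|w|>s)\sim cs^{-\alpha}$ [3, 17], but we will not need this.

**Generalization gap.** A loss $\ell\ge0$ has *order* $p>0$ if, with $a=\min(p,1)$,

$$|\ell(r)-\ell(r')|\le C|r-r'|^a(1+|r|+|r'|)^{p-a}.$$

The loss $|r|^p$ has order $p$, and a bounded Lipschitz loss has every order.

**Definition 1.** The expected gap after $T$ steps is

$$\mathrm{gap}_{n,T}=\mathbb E\Big[\min\big\{\mathbb E[F(\theta_T)\mid S],\,n\big\}-\min\big\{\mathbb E[\hat F(\theta_T,S)\mid S],\,n\big\}\Big].$$

The cap at $n$ is needed because SGD may diverge on exceptional samples. It acts with probability $O(n^{-j})$ for every $j$, and for a bounded loss and large $n$ it never acts.

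**Critical step-sizes.** The following description is in the spirit of the transfer operator theory of [17]. We prove it directly, since our matrices may be singular.

**Lemma 2.** *For every $p\ge1$ there is $\eta_p\in(0,\infty)$ such that $\alpha(\eta)>p$ if and only if $\eta<\eta_p$. If $p>1$, then $\alpha(\eta)=p$ if and only if $\eta=\eta_p$. At $\eta=\eta_p$ there is a unique function*

$$e_p(v)=\int|u^\top v|^p\,\nu_p(du),$$

*with $\nu_p$ a finite measure on the unit sphere, such that $\mathbb E\,e_p(Av)=e_p(v)$ for all $v$ and $\max_{|v|=1}e_p(v)=1$. It is positive away from $0$.*

## 3 Generalization Gap of Heavy-Tailed SGD on Least Squares Regression

### 3.1 Warm-up: one dimension

Let $d=b=1$, let $\varepsilon$ be independent of $x$ with mean zero and variance $\sigma^2$, and put $m_j=\mathbb Ex^j$. Then $\eta_2=2m_2/m_4$. For the squared loss, Theorem 3 and Lemma 13 below give

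$$\lim_{n,T\to\infty}n\,\mathrm{gap}_{n,T}=2\sigma^2-\sigma^2\eta^2\,\frac{m_2m_6-m_4^2}{(2m_2-\eta m_4)^2},\qquad \eta<\eta_2.\tag{4}$$

The first term is the usual overfitting of least squares. In the second, $m_2m_6>m_4^2$ by Cauchy–Schwarz and (A3). So the gap decreases as the tails get heavier, crosses zero, and tends to $-\infty$.

The mechanism is as follows. An example with large $|x|$ expands the iterate each time it is drawn. The same example gives the iterate a large weight in the empirical risk.

The proxy of [6] lacks this effect. For $d=1$ and $y=0$, its stationary moment $\mathbb E[|\theta|^p\mid S]$ is a decreasing function of $\sum_ix_i^2$. By Harris's inequality its expected gap is non-negative whenever it is finite.

### 3.2 The gap as the memory of one example

Write $f(w,z)=\ell(x^\top w-\varepsilon)$. Run the online recursion from $w_0\sim\pi$, and let $z$ be the first example of the first batch. Let $(w_t')$ be the same run with $z$ replaced by an independent copy $z'$. Define

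$$D_t=\mathbb E\big[f(w_t',z)-f(w_t,z)\big],\qquad G_\ell(\eta)=b\sum_{t\ge1}D_t.$$

Thus $D_t$ measures how much having seen $z$ once lowers the loss on $z$ at time $t$. We write $G_p$ when $\ell(r)=|r|^p$.

**Theorem 3.** *Let $\ell$ have order $p<\alpha(\eta)$. Then the series $G_\ell$ converges absolutely and is continuous at $\eta$. For all $n\ge2$ and $T\ge1$,*

$$\big|n\,\mathrm{gap}_{n,T}-G_\ell(\eta)\big|\le C\Big(\frac{\log^4n}{n}+\rho^T\Big),$$

*where $C$ and $\rho<1$ do not depend on $n$ or $T$.*

The number of passes over the data is arbitrary. A related formula for a single update with a small step-size appears in [18].

### 3.3 Reversal of the sign

At $\eta=\eta_p$, let $x$ be the first input of the batch that defines $A$, and put

$$\kappa_p=\mathrm{Cov}\Big(e_p(x),\ \int e_p(Au)\,\nu_p(du)\Big).$$

The integral equals $\iint|v^\top Au|^p\nu_p(du)\nu_p(dv)$. Since $A$ is symmetric, it depends on $\nu_p$ only through $e_p$. Informally, $\kappa_p$ is the covariance between the weight of an example in the loss and the expansion it causes.

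**Theorem 4.** *Let $p\in[1,2]$ and $b\ge1$.*

*(i) As $\eta\downarrow0$, we have $\alpha(\eta)\to\infty$ and $G_p(\eta)\to p\,\mathbb E\big[|\varepsilon|^p\,x^\top\Sigma^{-1}x\big]>0$.*

*(ii) As $\eta\uparrow\eta_p$, we have $\alpha(\eta)\downarrow p$ and, for a function $\Lambda(\eta)\asymp1$,*

$$G_p(\eta)=-\Lambda(\eta)\,\frac{\kappa_p+o(1)}{(\alpha(\eta)-p)^2}.$$

For $p=2$, the limit in (i) is the classical correction of Akaike and Takeuchi. By (ii), the heavy-tailed behavior is decided by the sign of $\kappa_p$. For $d\ge2$ the update matrices do not commute and $e_p$ is not explicit, so the argument of the warm-up does not apply. Our main result determines the sign nonetheless.

**Theorem 5.** *There is $p_0<2$, depending on $P$ and $b$, such that $\kappa_p>0$ in each of the following cases:*

*(i) $b=1$ and $p\in(p_0,2]$, with no further assumption on $P$;*

*(ii) $b=1$ and $p\in[1,2]$, if $d=1$ or the law of $x$ is invariant under orthogonal maps;*

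*(iii) $b\ge1$ and $p\in(p_0,2]$, if $x=\Phi\xi$ with $\Phi$ invertible and $\xi$ having independent centered coordinates, not all of constant modulus.*

*In each case $G_p$ is positive near $0$, vanishes somewhere in $(0,\eta_p)$, and satisfies $-G_p(\eta)\asymp(\alpha(\eta)-p)^{-2}$ near $\eta_p$. For every $\eta<\eta_p$ close enough to $\eta_p$, we have $\mathrm{gap}_{n,T}<0$ for all large $n$ and $T$.*

The key step is an identity. Write $e_2(v)=v^\top Mv$ and $q=x^\top Mx$. At $\eta=\eta_2$,

$$\kappa_2=\mathbb E\big|M^{1/2}(\gamma qI-2M+\delta\Sigma M)x\big|^2+\gamma\delta\,\mathrm{Cov}\big(q,\ x^\top M\Sigma Mx\big).\tag{5}$$

For $b=1$ we have $\delta=0$, and the covariance $\kappa_2$ is a mean square.

When $\alpha<2$ the squared loss is outside the range of Theorem 3, but its clipped version $\ell_L(r)=\min(r^2,L^2)$ is not. Since $\ell_L$ is bounded, the next result concerns the ordinary expected gap, with no cap.

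**Corollary 6.** *If $\alpha=\alpha(\eta)\in(1,2)$ and $\kappa_\alpha>0$, then*

$$\liminf_{L\to\infty}\frac{G_{\ell_L}(\eta)}{L^{2-\alpha}\log L}<0.$$

For $b=1$, this applies to every $P$ when $\alpha$ is slightly below $2$. For rotation-invariant inputs it applies to all $\alpha\in(1,2)$.

## 4 Examples

**Gaussian inputs.** Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i$. Let $\varepsilon$ be independent of $x$, with mean zero and variance $\sigma^2>0$. Put

$$\beta=\eta+\gamma,\qquad u_i=\frac{\lambda_i}{2-\beta\lambda_i},\qquad s_m=\sum_{i=1}^du_i^m.$$

**Theorem 7.** *For every $b\ge1$, we have $\eta<\eta_2$ if and only if $\beta\max_i\lambda_i<2$ and $\gamma s_1<1$. In this range:*

*(i) The gap coefficient is*

$$\frac{G_2(\eta)}{\sigma^2}=2d-\frac{\beta\gamma\,(s_1^2+s_2)}{1-\gamma s_1}-\frac{2\gamma^2(s_2+\beta s_3)}{(1-\gamma s_1)^2}.$$

*(ii) $G_2$ is strictly decreasing in $\eta$ and strictly increasing in $b$.*

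*(iii) For fixed $b$ there is a unique $\alpha_0\in(2,\infty)$ at which $G_2=0$. As $\alpha$ falls from $\infty$ to $\alpha_0$, $|G_2|$ falls from $2\sigma^2d$ to $0$. As $\alpha$ falls further to $2$, $|G_2|$ rises to $\infty$.*

This is the V-shape suggested in [6], now for SGD itself and with no condition on the variance of the data.

A smaller gap does not mean a better predictor here. The stationary test risk of the online recursion is $\sigma^2/(1-\gamma s_1)$, which increases with $\eta$. That formula and the stability region are classical for $b=1$ [19].

**The sign is not automatic.** Theorem 5(i) fails for $b=2$. Let $d=2$, let the coordinates of $x$ have independent uniform signs, and let

$$(x_1^2,x_2^2)=\begin{cases}(1/5,\ 115/77)&\text{with probability }1/5,\\(43/40,\ 0)&\text{with probability }4/5.\end{cases}$$

Then $\Sigma=\mathrm{diag}(9/10,23/77)$. Take $\eta=2$, so that $\gamma=\delta=1$, and $M=\mathrm{diag}(1,77/80)$. The two values of $q$ are $131/80$ and $43/40$. One checks that

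$$\mathbb E[qx_i^2]=M_{ii}\Sigma_{ii}(2-\Sigma_{ii}),\qquad i=1,2.$$

By (13) below, this says $\mathbb E\,AMA=M$, so $\eta_2=2$ by Remark 11. The two terms of (5) are $0.012\ldots$ and $-0.033\ldots$. Hence $\kappa_2<0$, and $G_2\to+\infty$ for any labels satisfying (A1) and (A2).

## 5 Conclusion

We determined the leading term of the generalization gap of multi-pass SGD on least squares, with the heavy tails produced by the algorithm itself. For single-example updates, heavy tails reverse the sign of the gap for every non-degenerate data distribution with finite moments. For Gaussian inputs the reversal occurs at a unique threshold, so a small gap at large step-sizes reflects a cancellation between overfitting and expansion.

The results concern the expectation over the sample in fixed dimension. We have not determined the sign of $\kappa_p$ for general inputs and $p$ far from $2$, and nonlinear models remain open.

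## References

1. M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.
2. L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.
3. E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
4. K. L. Pavasovic, A. Durmus, U. Şimşekli. Approximate heavy tails in offline (multi-pass) stochastic gradient descent. NeurIPS, 2023.
5. M. Barsbey, M. Sefidgaran, M. Erdogdu, G. Richard, U. Şimşekli. Heavy tails in SGD and compressibility of overparametrized neural networks. NeurIPS, 2021.
6. A. Raj, M. Barsbey, M. Gürbüzbalaban, L. Zhu, U. Şimşekli. Algorithmic stability of heavy-tailed stochastic gradient descent on least squares. arXiv:2206.01274.
7. A. Raj, L. Zhu, M. Gürbüzbalaban, U. Şimşekli. Algorithmic stability of heavy-tailed SGD with general loss functions. ICML, 2023.
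8. T. Dang et al. Algorithmic stability of stochastic gradient descent with momentum under heavy-tailed noise. arXiv:2502.00885.
9. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
10. L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. NeurIPS, 2023.
11. S. Vary, T. Farghly, I. Kuzborskij, P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.
12. C. A. Gomez-Uribe. Studying generalization through data averaging. arXiv:2206.13669.
13. T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
14. G. Ranade, A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
15. C. Paquette, E. Paquette, B. Adlam, J. Pennington. Implicit regularization or implicit conditioning? NeurIPS, 2022.
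16. Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
17. Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. Ann. Inst. H. Poincaré Probab. Statist., 2016.
18. D. A. Roberts. SGD implicitly regularizes generalization error. arXiv:2104.04874.
19. A. Feuer, E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. IEEE Trans. Acoust. Speech Signal Process., 1985.
20. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
21. C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab., 1991.

# Appendix

- Appendix A proves Theorem 3.
- Appendix B studies the recursion near a critical step-size and proves Lemma 2.
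- Appendix C proves Theorem 4 and Corollary 6.
- Appendix D proves Theorem 5.
- Appendix E proves (4) and Theorem 7.

## A Proof of the First-Order Expansion

Let $\omega(z)=1+|x|^2+\varepsilon^2$. For a batch $\zeta_1,\dots,\zeta_b$,

$$\|A\|+|B|\le C\prod_j\omega(\zeta_j),\qquad f(w,z)\le C\omega(z)^p(1+|w|^p).\tag{6}$$

For fixed $z$ and random $w,\tilde w$, Hölder's inequality gives

$$\mathbb E|f(w,z)-f(\tilde w,z)|\le C\omega(z)^p\big(\mathbb E|w-\tilde w|^p\big)^{a/p}\big(1+\mathbb E|w|^p+\mathbb E|\tilde w|^p\big)^{1-a/p}.\tag{7}$$

Since $p<\alpha$, we can fix $t_0$ with $\mathbb E\|\Pi_{t_0}\|^p\le1/4$. Call a law $\mu$ on examples *good* if

$$\mathbb E_\mu\|\Pi_{t_0}\|^p\le\tfrac12,\qquad \mathbb E_\mu\,\omega^p\le1+\mathbb E_P\,\omega^p.$$

**Lemma 8.** *Feed (2) with independent examples from a good law, except for at most four positions, where the examples have fixed values $\zeta_i$. Let $w_0$ be independent of the examples, and put $\Omega=\prod_i\omega(\zeta_i)^p$. Then*

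$$\mathbb E\|A_t\cdots A_{s+1}\|^p\le C\Omega\rho^{t-s},\qquad \mathbb E|w_t|^p\le C\Omega(1+\mathbb E|w_0|^p).$$

*Moreover, the event $\mathcal G$ that the empirical law of $S$ is good satisfies $\mathbb P(\mathcal G^c)=O(n^{-j})$ for every $j$.*

*Proof.* Cut the product into independent blocks of length $t_0$. At most five blocks are incomplete or contain a fixed example. By (6) they contribute at most $C\Omega$ in total. Each other block contributes at most $1/2$.

In the same way, $\mathbb E|A_t\cdots A_{s+1}B_s|^p\le C\Omega\rho^{t-s}$. Unroll (2) and sum, using Minkowski's inequality if $p\ge1$ and subadditivity if $p<1$. This bounds $\mathbb E|w_t|^p$.

For the empirical law, each quantity in the definition of goodness is an average of a kernel over all index tuples of a fixed length. The kernel has all moments, even when indices repeat. Subtract its population mean and expand the $2j$-th power. A term has zero expectation unless each of its $2j$ tuples contains an index that occurs at least twice in the term. Such terms form a fraction $O(n^{-j})$ of all terms. Markov's inequality finishes the proof. ∎

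**Proof of Theorem 3.**

*Step 1: the series.* Define $D_{t,s}$ like $D_t$, but with $w_0$ distributed as the online iterate after $s$ steps from $\theta_0-\theta_\star$. Two runs that share their examples after some time differ by the subsequent matrix product applied to their difference at that time. Conditioning on $z,z'$ and using Lemma 8 and (7), we get

$$|D_t|+|D_{t,s}|\le C\rho^t,\qquad|D_{t,s}-D_t|\le C\rho^{t+s}.\tag{8}$$

These bounds are uniform in a neighborhood of $\eta$. So is the $L^p$ convergence of (3), whose terms are $L^p$-continuous in $\eta$. Hence each $D_t$ is continuous by (7), and so is $G_\ell$.

*Step 2: reduction to logarithmic time.* We may assume that $n$ is large. On $\mathcal G$ both conditional risks are at most $C$, so the cap is inactive. The event $\mathcal G^c$ contributes at most $n\,\mathbb P(\mathcal G^c)$. Hence

$$\mathrm{gap}_{n,T}=\mathbb E[Y_T\mathbf 1_{\mathcal G}]+O(n^{-2}),\qquad Y_T=f(w_T,z')-f(w_T,z_{I_0}).$$

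Here $w_T$ is the multi-pass iterate, $z'$ is a fresh example, and $I_0$ is an extra uniform index.

If $T>m$, compare with the run restarted from $\theta_0$ at time $T-m$. Lemma 8 and (7) give $|\mathbb E[Y_T-Y_m\mid S]|\le C\rho^m$ on $\mathcal G$. Taking $m=\lceil C\log n\rceil$ with $C$ large, it suffices to treat $T\le m$.

*Step 3: counting repeated indices.* We argue as in the usual bias expansion of a V-statistic. Let $J$ be the number of equal pairs among the $bT+1$ indices, including $I_0$.

The event $\{J\ge2\}$ is a union of $O(T^4)$ events, each prescribing two equal pairs and having probability $n^{-2}$. Given such an event, condition on $S$ and on the at most four indices involved. The other indices remain independent and uniform. By Lemma 8, (6) and (A1), the expectation of $|Y_T|\mathbf 1_{\mathcal G}$ given the event is at most $C$. So $\{J\ge2\}$ contributes $O(T^4/n^2)$.

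Given indices with $J\le1$, the examples used are independent draws from $P$, apart from at most one repetition. By (6), the conditional mean of $Y_T^2$ is at most $C^T\le n^C$. By Cauchy–Schwarz, dropping $\mathbf 1_{\mathcal G}$ on $\{J\le1\}$ costs $O(n^{-2})$.

If $I_0$ differs from all the other indices, the conditional mean of $Y_T$ is zero. In the remaining cases, $I_0$ equals the index at one specified position and the $bT$ training indices are distinct. Each such case has probability $n^{-1}(1+O(T^2/n))$. If the position lies in batch $T-t+1$, the conditional mean of $Y_T$ is $D_{t,T-t}$, as one sees by exchanging $z$ and $z'$. Therefore

$$n\,\mathrm{gap}_{n,T}=\big(1+O(T^2/n)\big)\,b\sum_{t=1}^TD_{t,T-t}+O(T^4/n).$$

By (8), $b\sum_{t\le T}D_{t,T-t}=G_\ell+O(T\rho^T)$. Enlarging $\rho$ completes the proof. ∎

## B The Recursion Near a Critical Step-Size

For $p\ge1$, let $\mathcal Z_p$ be the set of functions $e(v)=\int|u^\top v|^p\nu(du)$, with $\nu$ a finite measure on the unit sphere. It contains $v\mapsto\mathbb E|v^\top w|^p$ for every $w\in L^p$. For $e\in\mathcal Z_p$, the function $e^{1/p}$ is a seminorm.

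Summing $e$ over an orthonormal basis bounds the mass of $\nu$. Hence, if $p_j\to p$ and $e_j\in\mathcal Z_{p_j}$ are uniformly bounded on the sphere, a subsequence converges locally uniformly to an element of $\mathcal Z_p$.

Call $e$ *harmonic* at $\eta$ if $\mathbb E\,e(Av)=e(v)$ for all $v$.

**Lemma 9.** *Let $0\ne e\in\mathcal Z_p$ be harmonic at $\eta>0$. Then $e>0$ away from $0$, and every harmonic element of $\mathcal Z_p$ is a multiple of $e$. Moreover, $k_\eta(p)=1$ and $k_\eta(p/2)<1$.*

*Proof.* For $x$ in the support of the inputs, $A_x=I-\eta xx^\top$ lies in the support of $A$. A subspace $W$ is invariant under $A_x$ exactly when $x\in W\cup W^\perp$. By (A3), the *orbit* of any $v\ne0$ under finite products of the $A_x$ therefore spans $\mathbb R^d$.

A continuous non-negative harmonic function that vanishes at $v$ vanishes on the orbit of $v$. The zero set of $e$ is a proper subspace, so it is $\{0\}$. Hence $\mathbb E|\Pi_tv|^p\asymp|v|^p$, and $k_\eta(p)=1$.

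We claim that $\eta|x_0|^2>2$ for some $x_0$ in the support. Otherwise $\|A\|\le1$ almost surely. Let $c$ be the maximum of $e(v)/|v|^p$, and let $v$ attain it. Then

$$e(v)=\mathbb E\,e(Av)\le c\,\mathbb E|Av|^p\le e(v).$$

So $|A_xv|=|v|$, and $A_xv$ is again a maximizer. By (A3), some $x$ in the support has $0<\eta|x|^2<2$. This $x$ must then be orthogonal to the whole orbit of $v$, a contradiction.

Every orbit contains a vector not orthogonal to $x_0$. Applying powers of $A_{x_0}$ shows that the orbit is unbounded and that its directions accumulate at that of $x_0$.

Let $\tilde e\in\mathcal Z_p$ be harmonic, and now let $c=\max\tilde e/e$. The function $ce-\tilde e\ge0$ vanishes on an orbit, hence at $x_0$. So $\max\tilde e/e=\tilde e(x_0)/e(x_0)$. The same holds for the minimum, and $\tilde e/e$ is constant.

Finally, $\mathbb E\,e(\Pi_tv)^{1/2}$ is non-increasing in $t$ by Jensen's inequality. The orbit of $v\neq 0$ is unbounded, so $e(\Pi_tv)$ is non-constant for some $t$, and then $\mathbb E\,e(\Pi_tv)^{1/2}<e(v)^{1/2}$. By compactness of the sphere, there are $t$ and $\rho<1$ such that $\mathbb E\,e(\Pi_tv)^{1/2}\le\rho\,e(v)^{1/2}$ for all $v$. Thus $k_\eta(p/2)<1$. ∎

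A *critical sequence* is a sequence $(p_j,\eta_j)\to(p,\eta)$ with $p_j\ge1$, $\eta>0$, $k_{\eta_j}(p_j)<1$ and $k_\eta(p)\ge1$. Quantities indexed by $j$ are computed with step-size $\eta_j$, and estimates on them hold for large $j$. Define

$$K_j(u,v)=\sum_{t\ge0}\mathbb E|u^\top\Pi_tv|^{p_j},\qquad N_j=\max_{|u|=|v|=1}K_j(u,v).$$

**Lemma 10.** *Along a critical sequence, $N_j\to\infty$. There is $e\in\mathcal Z_p$, harmonic at $\eta$ and with maximum $1$ on the sphere, such that $K_j(u,v)/N_j\to e(u)e(v)$ uniformly over unit vectors. Moreover,*

$$\mathbb E\|\Pi_t\|^{p_j}\le C(1-c/N_j)^t,\qquad \mathbb E\|\Pi_t\|^{p_j/2}\le C\rho^t,\qquad \alpha(\eta_j)-p_j\asymp1/N_j.\tag{9}$$

*Proof.* We have $N_j\ge c\sum_t\mathbb E\|\Pi_t\|^{p_j}$, and each term has a limit at least $k_\eta(p)^t\ge1$. So $N_j\to\infty$.

Since $\Pi_t^\top$ has the law of $\Pi_t$, the kernel $K_j$ is symmetric. It also satisfies

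$$\mathbb EK_j(u,Av)=K_j(u,v)-|u^\top v|^{p_j}.$$

The function $(K_j/N_j)^{1/p_j}$ is a seminorm in each variable and is at most $|u||v|$, so the Arzelà–Ascoli theorem applies. Any limit point is symmetric, has maximum $1$ over unit vectors, and has harmonic sections in $\mathcal Z_p$. By Lemma 9 it equals $e(u)e(v)$.

It follows that $h_j(v)=\sum_t\mathbb E|\Pi_tv|^{p_j}$ satisfies $h_j(v)\asymp N_j|v|^{p_j}$. Since $\mathbb Eh_j(Av)=h_j(v)-|v|^{p_j}$,

$$(1-C/N_j)\,h_j(v)\le\mathbb Eh_j(Av)\le(1-c/N_j)\,h_j(v).$$

Iterating gives the first bound in (9), and also $1-k_{\eta_j}(p_j)\asymp1/N_j$.

By Lemma 9, $\mathbb E\|\Pi_t\|^{p/2}<1$ at $\eta$ for some $t$. Continuity and submultiplicativity give the second bound.

The convex function $\varphi_j=\log k_{\eta_j}$ therefore satisfies

$$\varphi_j(p_j/2)\le-c,\qquad -\varphi_j(p_j)\asymp1/N_j,\qquad \varphi_j(p+2)\le C.$$

Its slopes on $[p_j,p+1]$ thus lie between two positive constants. This locates its zero $\alpha(\eta_j)$ and gives the last claim. ∎

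**Proof of Lemma 2.** The set $U_p=\{\eta>0:k_\eta(p)<1\}$ is open. It is bounded, because $k_\eta(p)\ge\|I-\eta\Sigma\|^p$ by Jensen's inequality. It contains all small $\eta$, because for $s\ge2$

$$\mathbb E|Av|^s=1-s\eta\,v^\top\Sigma v+O(\eta^2)\quad\text{uniformly over }|v|=1.\tag{10}$$

If $\eta\in U_p$, the convex function $h(v)=\sum_t\mathbb E|\Pi_tv|^p\asymp|v|^p$ satisfies $\mathbb Eh(Av)\le\rho h(v)$. Replacing $\eta$ by $s\eta$, with $0<s<1$, replaces $A$ by $(1-s)I+sA$. Convexity then gives $s\eta\in U_p$. Hence $U_p=(0,\eta_p)$.

Lemma 10 with $p_j=p$ and $\eta_j\uparrow\eta_p$ produces $e_p$. Lemma 9 gives its uniqueness and positivity. Together with log-convexity, it also gives $\alpha(\eta_p)=p$.

Now let $p>1$, and let $0\ne e\in\mathcal Z_p$ be harmonic at some $\eta>0$. Then $\eta\ge\eta_p$, since $k_\eta(p)=1$. The function $e$ is strictly convex, and $\mathbb P(Av\ne v)>0$ for $v\ne0$. So $\mathbb E\,e((1-s)v+sAv)<e(v)$ on the sphere for $0<s<1$. By compactness $s\eta\in U_p$, and therefore $\eta=\eta_p$.

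If $\alpha(\eta)=p$, Lemma 10 with $p_j\uparrow p$ and $\eta_j=\eta$ provides such an $e$. ∎

**Remark 11.** The proof shows that for $p>1$, a non-zero harmonic element of $\mathcal Z_p$ exists only at the positive step-size $\eta_p$.

**Lemma 12.** *Along a critical sequence with $p_j\le2$, let $w\sim\pi_j$ be stationary. Put $m_j(v)=\mathbb E|v^\top w|^{p_j}$ and $N_j'=\max_{|v|=1}m_j(v)$. Then $N_j'\asymp N_j$, and $m_j/N_j'\to e$ uniformly on the sphere. Moreover, $\mathbb E|w|^{p_j/2}\le C$, and every partial sum of (3) has $p_j$-th moment at most $CN_j$.*

*Proof. Upper bounds.* Since $\mathbb EB=0$, the terms of (3) are martingale differences. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_t\xi_t|^s\le2\sum_t\mathbb E|\xi_t|^s$ for real martingale differences and $1\le s\le2$. For unit $v$ it gives

$$m_j(v)\le2\,\mathbb EK_j(B,v)\le CN_j,$$

and the same holds for partial sums. The second bound in (9) and subadditivity give $\mathbb E|w|^{p_j/2}\le C$.

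*Non-degeneracy.* The second bound in (9) also shows that (3) converges in probability uniformly in $j$. So $\pi_j$ converges weakly to the stationary law $\pi$ at $\eta$.

The affine hull of the support of $\pi$ is invariant under the maps $v\mapsto A_xv+\eta\varepsilon x$. By (A3), it is either $\mathbb R^d$ or a single point $v$. In the second case $x(x^\top v-\varepsilon)=0$ almost surely. Taking expectations gives $v=0$, which contradicts (A2).

Consequently there is $c>0$ such that, for large $j$,

$$\pi_j\big(|u^\top w-r|\ge c\big)\ge c\qquad\text{for all }|u|=1,\ r\in\mathbb R.\tag{11}$$

Indeed, if this failed, tightness and passage to a subsequence would put $\pi$ on an affine hyperplane.

*Lower bound.* We use a first-passage argument that goes back to Grincevičius; see [21]. By (3), for each $t$ the variable $v^\top w$ is a function of the first $t$ batches plus $(\Pi_tv)^\top\tilde w$, where $\tilde w\sim\pi_j$ is independent of those batches. Applying (11) at the first time that $|\Pi_tv|>s$ gives

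$$\mathbb P(|v^\top w|>cs)\ge c\,\mathbb P\big(\sup_t|\Pi_tv|>s\big).$$

Hence $m_j(v)\ge c\,\mathbb E\sup_t|\Pi_tv|^{p_j}$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|\Pi_tv|>2|\Pi_{\tau_i}v|$. For $\tau_i\le t<\tau_{i+1}$,

$$|\Pi_tv|^{p_j}\le2\,|\Pi_{\tau_i}v|^{p_j}\,\|A_t\cdots A_{\tau_i+1}\|^{p_j/2}.$$

By the strong Markov property and (9),

$$\sum_t\mathbb E|\Pi_tv|^{p_j}\le C\,\mathbb E\sum_{i:\tau_i<\infty}|\Pi_{\tau_i}v|^{p_j}\le C\,\mathbb E\sup_t|\Pi_tv|^{p_j}.$$

The last step holds because the summands grow geometrically. Thus $N_j'\ge cN_j$.

*The limit.* Stationarity and Minkowski's inequality give

$$\big|m_j(v)^{1/p_j}-(\mathbb Em_j(Av))^{1/p_j}\big|\le C|v|.$$

Since $N_j'\to\infty$, every limit point of $m_j/N_j'$ is harmonic. By Lemma 9 it equals $e$. ∎

## C Proofs for the Light-Tailed and Heavy-Tailed Limits

In this section we write $w_t=Q_tw_1+V_t$ and $w_t'=Q_tw_1'+V_t$, where $Q_t=A_t\cdots A_2$. The pair $(Q_t,V_t)$ is independent of $w_0$, $z'$ and the first batch. The vector $V_t$ has the law of a partial sum of (3).

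**Proof of Theorem 4(i).** Lemma 2 gives $\alpha(\eta)\to\infty$. For small $\eta$, (10) gives $\mathbb E|\Pi_tv|^2\le(1-c\eta)^t|v|^2$. Hence the stationary law has mean zero and second moment $O(\eta)$. We have

$$w_t-w_t'=\gamma Q_t\Delta,\qquad\Delta=(\varepsilon-x^\top w_0)x-(\varepsilon'-x'^\top w_0)x',\qquad\mathbb E[\Delta\mid z]=\varepsilon x.$$

For $\ell(r)=|r|^p$, the fundamental theorem of calculus gives

$$bD_t=-\eta\,\mathbb E\big[x^\top Q_t\Delta\,\big(\ell'(-\varepsilon)+\chi_t\big)\big],$$

where

$$\chi_t=\int_0^1\ell'\big(x^\top(sw_t+(1-s)w_t')-\varepsilon\big)\,ds-\ell'(-\varepsilon).$$

Conditioning on $z$ shows that $\mathbb E[|x|^2(|w_t|^2+|w_t'|^2)]=O(\eta)$, uniformly in $t$. If $p>1$, then $\ell'$ is $(p-1)$-Hölder. If $p=1$, then $\chi_t$ is bounded and vanishes unless $|\varepsilon|\le|x|(|w_t|+|w_t'|)$, while $\mathbb P(\varepsilon=0)=0$. In both cases $\sup_t\mathbb E\chi_t^2\to0$.

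By Cauchy–Schwarz, the terms containing $\chi_t$ sum to $o(1)\,\eta\sum_t(1-c\eta)^{t/2}=o(1)$. The other terms sum to

$$\eta\sum_{t\ge1}\mathbb E\big[\varepsilon\,\ell'(\varepsilon)\,x^\top(I-\eta\Sigma)^{t-1}x\big]=p\,\mathbb E\big[|\varepsilon|^px^\top\Sigma^{-1}x\big].$$

This is positive by (A2). ∎

**Proof of Theorem 4(ii).** We prove that along any critical sequence $(p_j,\eta_j)\to(p,\eta_p)$ with $p_j\le2$,

$$G_{p_j}(\eta_j)=-bN_jN_j'\big(\kappa_p+o(1)\big).\tag{12}$$

This suffices, since $N_jN_j'\asymp(\alpha(\eta_j)-p_j)^{-2}$ by Lemmas 10 and 12.

For $1\le s\le2$ and real $r_1,r_2$,

$$\big||r_1+r_2|^s-|r_1|^s-|r_2|^s\big|\le4|r_1r_2|^{s/2}.$$

This follows by scaling the larger modulus to $1$. Apply it with $r_2=x^\top V_t-\varepsilon$, once with $r_1=x^\top Q_tw_1$ and once with $r_1=x^\top Q_tw_1'$. The terms $|r_2|^{p_j}$ cancel in $D_t$. By independence, Cauchy–Schwarz, (9) and Lemma 12, the error in $D_t$ is at most

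$$C\,\mathbb E\Big[\omega(z)^{p_j}\big(|w_1|^{p_j/2}+|w_1'|^{p_j/2}\big)\Big]\big(\mathbb E\|Q_t\|^{p_j}\big)^{1/2}\big(1+\mathbb E|V_t|^{p_j}\big)^{1/2}\le C(1-c/N_j)^{t/2}N_j^{1/2}.$$

Summing over $t$ gives

$$G_{p_j}(\eta_j)/b=\mathbb E\big[K_j(x,w_1')-K_j(x,w_1)\big]+O(N_j^{3/2}).$$

Put $\bar e_j(v)=\int|u^\top v|^{p_j}\nu_p(du)$. By Lemmas 10 and 12, uniformly in $u$ and $v$,

$$K_j(u,v)=N_j\big(\bar e_j(u)\bar e_j(v)+o(1)|u|^{p_j}|v|^{p_j}\big),\qquad m_j(v)=N_j'\big(\bar e_j(v)+o(1)|v|^{p_j}\big).$$

We have $\mathbb E[|x|^{p_j}|w_1|^{p_j}]\le CN_j$. Also,

$$|\bar e_j(w_1)-\bar e_j(A_1w_0)|\le C|B_1|\big(|A_1w_0|+|B_1|\big)^{p_j-1}.$$

Since $p_j-1\le p_j/2$, the right side has bounded expectation, even after multiplication by $\bar e_j(x)$. Finally, the symmetry of $A_1$ gives

$$\mathbb E[\bar e_j(A_1w_0)\mid\text{first batch}]=\int m_j(A_1u)\,\nu_p(du).$$

Combining these facts with dominated convergence,

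$$\mathbb EK_j(x,w_1)=N_jN_j'\Big(\mathbb E\Big[e_p(x)\int e_p(Au)\,\nu_p(du)\Big]+o(1)\Big).$$

The same holds for $w_1'$, except that $A$ is then independent of $x$. Subtracting proves (12). ∎

**Proof of Corollary 6.** For $0<p<2$,

$$|r|^p=c_p\int_0^\infty\ell_L(r)L^{p-3}\,dL,\qquad c_p=p(2-p)/2.$$

The difference $\ell_L(r')-\ell_L(r)$ does not change sign as $L$ varies. Also, (7) bounds the absolute differences of the losses. So Fubini's theorem applies for $1\le p<\alpha$, and

$$G_p(\eta)=c_p\int_0^\infty G_{\ell_L}(\eta)L^{p-3}\,dL,$$

with absolute convergence. The case $p=1$ shows that the integral over any fixed interval $(0,L_0)$ is bounded uniformly in $p\in[1,\alpha)$.

Suppose that the corollary fails. Then for each $\zeta>0$ we have $G_{\ell_L}\ge-\zeta L^{2-\alpha}\log L$ for large $L$. Integrating gives

$$G_p(\eta)\ge-C_\zeta-\zeta(\alpha-p)^{-2}.$$

But $\eta=\eta_\alpha$ by Lemma 2, and (12) with $p_j\uparrow\alpha$ gives $G_{p_j}(\eta)\le-c(\alpha-p_j)^{-2}$. This is a contradiction when $\zeta<c$. ∎

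## D Proof of the Sign Reversal

On symmetric matrices, consider the standard second-moment operator

$$\mathcal L(H)=\frac{H-\mathbb E\,AHA}{\eta}=\Sigma H+H\Sigma-\delta\,\Sigma H\Sigma-\gamma\,\mathbb E\big[(x^\top Hx)\,xx^\top\big].\tag{13}$$

It is self-adjoint for $\langle H,H'\rangle=\mathrm{tr}(HH')$.

**Proof of (5).** At $\eta_2$, the matrix $M=\int uu^\top\nu_2(du)$ is positive definite, and $\mathcal L(M)=0$. Define

$$g=(\gamma qI-2M+\delta\Sigma M)x.$$

By (13),

$$\mathbb E\,gx^\top=\gamma\,\mathbb E[q\,xx^\top]-2M\Sigma+\delta\Sigma M\Sigma=\Sigma M-M\Sigma.$$

This matrix is antisymmetric. Hence

$$\mathbb E\,x^\top Hg=0\qquad\text{for every symmetric }H.\tag{14}$$

Next, $\int e_2(Au)\nu_2(du)=\mathrm{tr}(MAMA)$. Averaging over the other $b-1$ examples of the batch,

$$\begin{aligned}\mathbb E[\mathrm{tr}(MAMA)\mid x]&=\text{const}+\gamma^2q^2-2\gamma\,x^\top M(I-\delta\Sigma)Mx\\&=\text{const}+\gamma\,x^\top Mg+\gamma\delta\,x^\top M\Sigma Mx.\end{aligned}$$

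By (14), $x^\top Mg$ is centered. So

$$\kappa_2=\mathbb E\big[(\gamma qx)^\top Mg\big]+\gamma\delta\,\mathrm{Cov}(q,\,x^\top M\Sigma Mx).$$

Now substitute $\gamma qx=g+(2I-\delta\Sigma)Mx$. The matrix $M(2I-\delta\Sigma)M$ is symmetric, so (14) applies again. The first term therefore equals $\mathbb E\,g^\top Mg$. ∎

**Proof of Theorem 5.**

*Case (i) with $p=2$.* By (5), $\kappa_2\ge0$. Equality forces $2Mx=\eta qx$ on the support, so every non-zero input is an eigenvector of $M$. If $M$ were not a multiple of $I$, one of its eigenspaces would violate the first part of (A3). So $M=I$, and $\eta|x|^2=2$ for every non-zero input. This violates the second part of (A3). Hence $\kappa_2>0$.

*Case (iii) with $p=2$.* We may assume that $b\ge2$ and that the $\xi_i$ have unit variance. Put $Q=\Phi^\top M\Phi\succ0$. Then $q=\xi^\top Q\xi$ and $x^\top M\Sigma Mx=\xi^\top Q^2\xi$. By independence, their covariance is

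$$2\sum_i\big[(Q^3)_{ii}-Q_{ii}(Q^2)_{ii}\big]+\sum_i\mathrm{Var}(\xi_i^2)\,Q_{ii}(Q^2)_{ii}.$$

By the spectral theorem, $(Q^m)_{ii}$ is the $m$-th moment of a probability measure on $(0,\infty)$. So each bracket is non-negative. The second sum is positive, and (5) gives $\kappa_2>0$.

*Extension to $p<2$.* As $p\uparrow2$, the step-sizes $\eta_p$ stay in $[\eta_2,\eta_1]$, and the measures $\nu_p$ have bounded mass. Any limit point $(\eta,\nu)$ defines a normalized harmonic element of $\mathcal Z_2$. By Remark 11 and Lemma 9, $\eta=\eta_2$ and $\nu$ represents $e_2$. Dominated convergence gives $\kappa_p\to\kappa_2$. This provides $p_0$ in (i) and (iii).

*Case (ii).* By uniqueness, $e_p$ is invariant under orthogonal maps. So $e_p(v)=|v|^p$, and we may take $\nu_p$ proportional to the uniform measure. For unit $u$,

$$|A_xu|^2=1+\eta(x^\top u)^2(\eta|x|^2-2).$$

Hence, for $x\ne0$, the function $\psi(x)=\int(|A_xu|^p-1)\,\nu_p(du)$ has the sign of $\eta|x|^2-2$. Harmonicity gives $\mathbb E\psi(x)=0$. Therefore

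$$\kappa_p=\mathbb E\Big[\big(|x|^p-(2/\eta)^{p/2}\big)\psi(x)\Big].$$

The integrand is non-negative, and by (A3) it is positive with positive probability.

The remaining assertions follow from Theorems 3 and 4 and the intermediate value theorem. ∎

## E Closed Forms for the Squared Loss

**Lemma 13.** *Let $\eta<\eta_2$. The stationary covariance $\Gamma$ solves $\mathcal L(\Gamma)=\gamma\,\mathbb E[\varepsilon^2xx^\top]$, and*

$$G_2=2\,\mathbb E[\varepsilon^2x^\top\Sigma^{-1}x]-\mathbb E\big\langle\mathcal L^{-1}(xx^\top-\Sigma),\,Y\big\rangle,$$

*where*

$$Y=\gamma(\varepsilon^2+x^\top\Gamma x)\,xx^\top-xx^\top\Gamma(I-\delta\Sigma)-(I-\delta\Sigma)\Gamma xx^\top.$$

*Proof.* The stationary law is centered, so $\Gamma=\mathbb E\,A\Gamma A+\mathbb E\,BB^\top$. This is the first claim.

Given $z$, the vector $w_t'$ has mean zero and second moment $\Gamma$. Averaging (2) over everything except $z$ gives

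$$\mathbb E[w_t\mid z]=\gamma(I-\eta\Sigma)^{t-1}\varepsilon x,\qquad \mathbb E[w_tw_t^\top\mid z]=\Gamma+\gamma(\mathrm{Id}-\eta\mathcal L)^{t-1}(Y-\mathbb EY).$$

Both geometric series converge, because $k_\eta(2)<1$. Expand the squares in $D_t$, sum over $t$, and use $b\gamma=\eta$ and the self-adjointness of $\mathcal L$. ∎

In the setting of the warm-up, $\mathcal L=2m_2-\eta m_4$ and $\Gamma=\eta\sigma^2m_2/\mathcal L$. Substituting gives $\mathrm{Cov}(x^2,Y)=\eta\Gamma(m_6-m_4^2/m_2)$, which proves (4).

**Proof of Theorem 7.** Work in an eigenbasis of $\Sigma$. The Gaussian fourth-moment formula turns (13) into

$$\mathcal L(H)=\mathcal L_0(H)-\gamma\langle\Sigma,H\rangle\Sigma,\qquad\mathcal L_0(H)=\Sigma H+H\Sigma-\beta\Sigma H\Sigma.$$

*The stability region.* Let $\eta<\eta_2$, and put $R=\sigma^2+\langle\Sigma,\Gamma\rangle$. Then $\mathcal L_0(\Gamma)=\gamma R\Sigma$. The diagonal entries of this equation force $\beta\lambda_i<2$. The operator $\mathcal L_0$ multiplies entry $(i,j)$ by

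$$\lambda_i+\lambda_j-\beta\lambda_i\lambda_j=\lambda_i\lambda_j\,\frac{u_i+u_j}{2u_iu_j}>0.$$

Put $V=\mathcal L_0^{-1}(\Sigma)=(2I-\beta\Sigma)^{-1}$. Then $\Gamma=\gamma RV$ and $R(1-\gamma s_1)=\sigma^2$, so $\gamma s_1<1$.

Conversely, if the two inequalities hold, then $V\succ0$ and $\mathcal L(V)=(1-\gamma s_1)\Sigma\succ0$. So $\mathbb E\,AVA\preceq\rho V$, and $k_\eta(2)<1$.

*The formula.* Hold the function $Y$ fixed, and regard $\mathbb EY$ as a function of the covariance $\Sigma'$ of $x$:

$$\mathbb EY=\gamma\big(\sigma^2+\langle\Gamma,\Sigma'\rangle\big)\Sigma'+2\gamma\Sigma'\Gamma\Sigma'-\Sigma'\Gamma(I-\delta\Sigma)-(I-\delta\Sigma)\Gamma\Sigma'.$$

Using $\gamma RI=(2I-\beta\Sigma)\Gamma$ and $\delta=\beta-2\gamma$, its derivative at $\Sigma'=\Sigma$ is

$$\mathcal A(H)=\tfrac12\beta\gamma R\,(UH+HU)+\gamma^2R\,\langle V,H\rangle\Sigma,\qquad U=\Sigma V=\mathrm{diag}(u_i).$$

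Tilting the law of $x$ by $\exp(s\,x^\top Hx)$ changes its covariance by $s\,\mathcal S(H)+O(s^2)$, where $\mathcal S(H)=2\Sigma H\Sigma$. Hence

$$\mathbb E\big[\langle H,xx^\top-\Sigma\rangle Y\big]=\mathcal A\mathcal S(H).$$

Lemma 13 now gives $G_2=2\sigma^2d-\mathrm{Tr}(\mathcal A\mathcal S\mathcal L^{-1})$, where the trace is over the space of symmetric matrices. By the Sherman–Morrison formula,

$$\mathcal L^{-1}=\mathcal L_0^{-1}+\frac{\gamma\,\langle V,\cdot\rangle V}{1-\gamma s_1}.$$

The operator $\mathcal S\mathcal L_0^{-1}$ multiplies entry $(i,j)$ by $4u_iu_j/(u_i+u_j)$, and $\mathcal S(V)=2\Sigma U$. Therefore

$$\begin{aligned}\mathrm{Tr}(\mathcal A\mathcal S\mathcal L_0^{-1})&=2\beta\gamma R\sum_{i\le j}u_iu_j+2\gamma^2Rs_2=\beta\gamma R(s_1^2+s_2)+2\gamma^2Rs_2,\\ \langle V,\mathcal A\mathcal S(V)\rangle&=2\beta\gamma Rs_3+2\gamma^2Rs_1s_2.\end{aligned}$$

Combining the two contributions,

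$$\mathrm{Tr}(\mathcal A\mathcal S\mathcal L^{-1})=\beta\gamma R(s_1^2+s_2)+\frac{2\gamma^2R(s_2+\beta s_3)}{1-\gamma s_1}.$$

With $R=\sigma^2/(1-\gamma s_1)$, this is (i).

*Monotonicity.* Both subtracted terms in (i) increase strictly with $\beta$ and $\gamma$. These two parameters increase with $\eta$ and decrease with $b$, which proves (ii). Also, $G_2\to2\sigma^2d$ as $\eta\downarrow0$. As $\eta\uparrow\eta_2$ we have $\gamma s_1\uparrow1$, so $G_2\to-\infty$.

For unit $v$, the variable $v^\top Av$ has the law of $1-\gamma(v^\top\Sigma v)\chi_b^2$. So $\inf_{|v|=1}\mathbb E|Av|^s\ge1$ for large $s$, and $\alpha(\eta)<\infty$ for every $\eta>0$. By Lemma 2, $\alpha$ is then a decreasing bijection from $(0,\eta_2)$ onto $(2,\infty)$. This proves (iii). ∎
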